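# Pipage Rounding Is Inherently Sequential: Lower Bounds for General ε-Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pipage rounding of Ageev and Sviridenko makes a fractional solution with $n$ variables integral in at most $n$ consecutive steps, without decreasing an ε-convex objective. We show that at this level of generality the steps cannot be parallelized. If the objective is an arbitrary nonnegative ε-convex function given by an oracle, then a randomized algorithm making $N$ evaluations per round needs $\Omega(n/\log(nN))$ rounds to retain any positive fraction of its value. For $N\ge n$ this is optimal up to a constant factor. For objectives computable in polynomial time we prove an oracle bound of $\Omega(\sqrt{n/\log(nN)})$ rounds. We also construct a family of ε-convex objectives that can be evaluated in NC but whose rounding is P-complete.

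**Keywords:** pipage rounding, lower bound, parallel algorithm, adaptive complexity, covering code, P-completeness

## 1. Introduction

Many approximation algorithms first solve a relaxation and then round its solution. Ageev and Sviridenko (2004) found a simple condition, ε-convexity, under which the second phase loses nothing. Their pipage rounding repeatedly compares the objective at two points and moves to the better one, and each move makes another variable integral. The method has since become a standard tool (see, e.g., Calinescu et al., 2011).

Each comparison has to wait for the previous one. For special objectives the waiting can be avoided. Some instances of the closely related method of conditional expectations are in NC (Berger and Rompel, 1991; Motwani et al., 1994). Multilinear extensions of monotone submodular functions can be rounded in parallel, with randomization, under simple constraints (Chekuri and Quanrud, 2019). One may therefore hope for a parallel method that needs only ε-convexity.

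We prove that there is none. Given an evaluation oracle and polynomially many processors, one can save a logarithmic factor by looking ahead, and in the worst case one can save no more. This holds even for randomized algorithms that may lose an arbitrary factor in the objective and leave half of the variables fractional.

Section 2 defines the model and describes a general construction of hard objectives, which we call relay functions.

In Section 3 we combine the construction with covering codes to obtain the main result: with $N$ evaluations per round, $\Omega(n/\log(nN))$ rounds are necessary. The functions used are not claimed to be computable in polynomial time. The bound applies to disjoint assignment constraints and also to rounding along a single knapsack constraint.

Section 4 treats objectives computable in polynomial time, as Ageev and Sviridenko assume. For these we prove an oracle bound of $\Omega(\sqrt{n/\log(nN)})$ rounds. We then drop the oracle and show that, unless P = NC, rounding is not in NC even for a family of objectives whose evaluation is in NC.

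In Section 5 we note that for deterministic rounding with no loss at all, the bound $n/\log_2(N+1)$ holds already for coverage objectives given by an oracle. This part adapts a known result on linear queries.

## 2. Relay functions: A general description

We first recall the setting of Ageev and Sviridenko (2004). Let $G$ be a bipartite graph with edge set $E$ and nonnegative integers $p_v$ at its vertices. A vector $x\in[0,1]^E$ is *feasible* if $\sum_{e\ni v}x_e\le p_v$ for all $v$; equalities may be used instead. A function $F$ is *ε-convex* if, for every feasible $x$ and every path or cycle of fractional edges, $F$ is convex along the direction that alternately raises and lowers these edges by equal amounts.

For such an $F$, their algorithm PIPAGE turns a feasible $\check x$ into an integral feasible $\bar x$ with $F(\bar x)\ge F(\check x)$ in at most $|E|$ steps. A step computes two candidates from the current solution, without consulting $F$, and keeps the better one.

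A *$(t,N)$-algorithm* knows the constraints and $\check x$ and works in $t$ rounds. In each round it chooses at most $N$ arbitrary points of $[0,1]^E$ and receives the exact values of $F$ at all of them. After the last round it outputs a point. It may use randomness and unlimited computation.

**Proposition 1.** *For $N\ge2$, a deterministic $(t,N)$-algorithm with $t=\lceil |E|/\lfloor\log_2N\rfloor\rceil$ rounds every ε-convex function without loss.*

**Proof:** Follow the next $\lfloor\log_2N\rfloor$ steps of PIPAGE for all possible outcomes of the comparisons. Evaluate $F$ at the resulting points and move to the best one. The point that PIPAGE itself would reach is among them, so the value does not decrease. □

For the lower bounds let $G$ be a matching with $n$ edges, let all $p_v=1$, and let $\check x=(1/2,\dots,1/2)$. Then ε-convexity amounts to convexity in each variable separately. We substitute $y_i=2x_i-1$ and write $f(y)=F(x)$. Thus $y$ ranges over $[-1,1]^n$, the starting point is $0$, and the integral solutions are the vertices of the cube.

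**The data.** Fix twice continuously differentiable functions $\kappa,\lambda$ on $[-1,1]$ with

$$\kappa\ge0,\quad \kappa(0)=0,\quad |\kappa'|\le1,\quad |\lambda'|\le\tfrac14,\quad |\kappa''|\le2,\quad|\lambda''|\le2. \tag{1}$$

For $c\in\{-1,1\}^n$ put

$$\tau(y)=\sum_{i=1}^n\kappa(y_i),\qquad L_c(y)=\langle c,y\rangle-\sum_{i=1}^n\lambda(y_i).$$

We call $\tau$ the *clock*; it measures how far the rounding has advanced.

Fix also a number $D\ge1$, reals $a_1,\dots,a_r$, and nonempty sets $C_1,\dots,C_r\subseteq\{-1,1\}^n$, called *codes*. Put $B=200D$ and define the *scores*

$$h_j(y)=\max_{c\in C_j}L_c(y)-a_j,\qquad j=1,\dots,r.$$

**Definition 1.** The data satisfy the *covering condition* if, for each $j$, we have $h_j(y)\ge0$ at all points $y$ with $\tau(y)=(j-1)B$.

**Construction.** We divide the clock into $r$ stages of length $B$. To keep the objective positive through stage $j$, one has to make $h_j$ large. A large $h_j$ then earns a bounded bonus, which carries the solution into stage $j+1$.

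Let $\sigma(u)=6u^5-15u^4+10u^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. This function is twice continuously differentiable, with $0\le\sigma'\le2$ and $|\sigma''|\le6$. Set

$$g_j(y)=h_j(y)-D+2D\,\sigma\!\left(\frac{h_{j-1}(y)-D}{20D}\right)-22D\,\sigma\!\left(\frac{\tau(y)}{B}-j+1\right), \tag{2}$$

where for $j=1$ the first value of $\sigma$ is replaced by $1$.

Let $K$ be a positive integer that exceeds $L_c(y)-a_j+D$ for all $c\in\{-1,1\}^n$, all $y$ and all $j$. We choose it independently of the codes. Note that $g_j<K$. Put $m=6000K$.

Call an index $j$ *active* at $y$ if $\tau(y)\le jB$ or $j=r$. The *relay function* is

$$f(y)=\Big(\max\big(\{0\}\cup\{K^jg_j(y): j\text{ is active at }y\}\big)\Big)^m. \tag{3}$$

**Correctness and analysis.** Assume the covering condition. Then $g_1(0)=h_1(0)+D\ge1$, and the following properties can be read off from (2) and (3).

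**Property 1.** *The function $f$ is nonnegative, and $f(0)>0$.*

**Property 2.** *If $j\ge2$, $h_{j-1}(y)<D$ and $h_j(y)<D$, then $g_j(y)<0$.*

**Property 3.** *If $r\ge2$, $\tau(y)>(r-1)B$ and $f(y)>0$, then $h_{r-1}(y)\ge D$ or $h_r(y)\ge D$.*

The last property holds because $r$ is the only active index at such a point.

We prove slightly more than ε-convexity. Call a direction $d$ *nearly axial* if $d_i=1$ and $\sum_{l\ne i}|d_l|\le1/8$ for some $i$.

**Lemma 1.** *Under the covering condition, $f$ is convex on every segment of the cube that has a nearly axial direction. In particular, $F$ is ε-convex.*

**Proof:** We first treat the smooth pieces of $f$. Since $\sigma$ is nondecreasing, $g_j$ is the maximum, over $c\in C_j$ and $c'\in C_{j-1}$, of the functions $g$ obtained from (2) by substituting $L_c-a_j$ for $h_j$ and $L_{c'}-a_{j-1}$ for $h_{j-1}$. (For $j=1$ there is no $c'$.) By (1), each such $g$ satisfies

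$$|\partial_ig-c_i|\le\frac14+\frac1{10}\cdot2\cdot\frac54+\frac{22}{200}\cdot2<\frac34.$$

Hence $1/4\le|\partial_ig|\le7/4$ for every $i$.

Let primes denote derivatives along a nearly axial direction. Then

$$|g'|\ge\frac14-\frac18\cdot\frac74=\frac1{32}.$$

In absolute value, the first derivatives of $L_c$, $L_{c'}$ and $\tau$ are at most $2$, and their second derivatives are at most $3$. As $D\ge1$,

$$|g''|\le3+2D\left(\frac{24}{(20D)^2}+\frac6{20D}\right)+22D\left(\frac{24}{(200D)^2}+\frac6{200D}\right)<5.$$

The function $\max\{0,g\}^m$ is twice continuously differentiable. Its second derivative vanishes where $g\le0$. Where $g>0$ it equals

$$mg^{m-2}\big((m-1)(g')^2+gg''\big)\ge mg^{m-2}\left(\frac{m-1}{1024}-5K\right)\ge0.$$

A maximum of convex functions is convex. So (3) would have the required convexity if the maximum ran over a fixed set of indices.

Convexity on a segment is a local property. It therefore suffices to show that near each point $y^0$ the active set can be replaced by a fixed set without changing $f$. This is clear unless $\tau(y^0)=jB$ for some $1\le j<r$. In that situation, throughout a neighbourhood of $y^0$, the indices above $j$ are active and those below $j$ are not. We show that $j$ itself can be omitted.

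*Case 1.* $g_j(y^0)<0$. By continuity, the $j$th term is negative near $y^0$.

*Case 2.* $g_j(y^0)\ge0$. The last term of (2) equals $-22D$ at $y^0$, so $h_j(y^0)\ge21D$. Consequently, in $g_{j+1}(y^0)$ the first value of $\sigma$ is $1$, while the second is $0$. By the covering condition,

$$g_{j+1}(y^0)=h_{j+1}(y^0)+D\ge1.$$

Thus $K^{j+1}g_{j+1}(y^0)\ge K^{j+1}>K^jg_j(y^0)$. By continuity, the $(j+1)$st term exceeds the $j$th near $y^0$. □

**The lower bound scheme.** We now choose the codes at random and keep the other data fixed.

**Definition 2.** Random codes satisfy the *$\delta$-hiding condition* if they are independent and $\Pr[h_j(y)\ge D]\le\delta$ for every $j$ and every fixed $y$.

The next lemma says that each round exposes at most one code. Arguments of this form are standard in parallel optimization (Karp et al., 1988; Nemirovski, 1994; Balkanski and Singer, 2018).

**Lemma 2.** *Suppose that the covering condition holds for every outcome of the codes, and that the $\delta$-hiding condition holds. If $0\le t\le r-2$, then any $(t,N)$-algorithm outputs a point $y$ with $\tau(y)>(r-1)B$ and $f(y)>0$ with probability at most $r^2N\delta$.*

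**Proof:** Fix the random bits of the algorithm. Let $f_j$ be given by (3) with all indices above $j$ deleted. It depends only on $C_1,\dots,C_j$.

Consider an auxiliary run in which round $j$ is answered according to $f_j$. Regard its output as the only query of round $t+1$. In this run the queries of round $j$ are determined by $C_1,\dots,C_{j-1}$, so they are independent of $C_j,\dots,C_r$. Hence, except with probability $(tN+1)r\delta\le r^2N\delta$, every query $y$ of every round $j$ satisfies

$$h_l(y)<D\quad\text{for all } l\ge j. \tag{4}$$

Suppose that (4) holds. By Property 2, $g_l(y)<0$ for all $l>j$, and so $f(y)=f_j(y)$. By induction on the rounds, the true run coincides with the auxiliary one. Since $t+1\le r-1$, the output satisfies $h_{r-1}(y)<D$ and $h_r(y)<D$. Property 3 completes the proof. □

**Remark 1.** The inequalities (4) are strict, so $f$ and $f_j$ agree near each query. Lemma 2 therefore remains true if the oracle also returns all existing directional derivatives, of any order.

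## 3. Rounding with an evaluation oracle

In this section we show that Proposition 1 is optimal. We know of no earlier randomized lower bound for the rounding problem, but two neighbouring problems have been studied.

Karp et al. (1988) consider finding a maximal independent set with an independence oracle. With polynomially many queries per round, deterministic algorithms need $\Omega(n/\log n)$ rounds. For randomized algorithms they prove a lower bound of $\tilde\Omega(n^{1/3})$ and an upper bound of $O(\sqrt n)$.

Anari et al. (2024) consider sampling from a distribution on $\{0,1\}^n$, given the probabilities of subcubes. They prove bounds of $\tilde\Omega(n^{1/3})$ and $\tilde O(n^{2/3})$ rounds, and Anari et al. (2025) improve the latter to $\tilde O(\sqrt n)$.

In both problems, as in ours, a sequential algorithm may fix the variables in any order, and in both a random order permits a polynomial speedup. For ε-convex functions it does not. A bound of $\Omega(n/\log n)$ rounds is known for exact submodular minimization (Chakrabarty et al., 2022), but that problem asks for a global optimum and has no such one-pass algorithm.

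Say that an algorithm *succeeds* if its output $x$ has at least $n/2$ integral coordinates and $F(x)>0$. When $F(\check x)>0$, rounding within any positive factor is a success.

**Theorem 1.** *Let $n\ge2$, $N\ge1$ and $D=52+4\ln(n^5N)$. There is a distribution over nonnegative ε-convex functions $F$ of $n$ variables, each with $F(\check x)>0$, on which every randomized $(t,N)$-algorithm with*

$$t\le\frac{n}{3600D}-2$$

*succeeds with probability at most $1/n$.*

The number of stages is of order $n/D$, so we need both conditions of Section 2 with a logarithmic $D$. A single random vector will not do, since its inner product with $y$ fluctuates by about $\sqrt n$. Instead we take an exponentially large code that is only just large enough to cover one level of the clock. The maximum over such a code has a much narrower upper tail.

Put

$$\lambda(u)=4\ln\cosh(u/4),\qquad \kappa(u)=u\tanh(u/4)-\lambda(u).$$

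Both functions are even, with $\lambda'(u)=\tanh(u/4)$ and $\kappa'(u)=(u/4)(1-\tanh^2(u/4))$. It follows that (1) holds and that $\kappa(\pm1)\ge15/128>1/9$.

For each $y$, the formula

$$\mu_y(c)=\prod_{i=1}^n\frac{e^{c_iy_i/4}}{2\cosh(y_i/4)}=2^{-n}e^{L_c(y)/4} \tag{5}$$

defines a product probability measure on $\{-1,1\}^n$. Under it $c_i$ has mean $\tanh(y_i/4)$, so $L_c(y)$ has mean $\tau(y)$.

The next lemma follows the random covering argument of rate–distortion theory (Shannon, 1959). What matters here is that the factor multiplying $e^{b/4}$ is only polynomial in $n$.

**Lemma 3.** *For each $b\ge0$ there is a nonempty code $C(b)$ with at most $5n^2e^{b/4+5}$ elements such that*

$$\max_{c\in C(b)}L_c(y)\ge b-22\quad\text{whenever }\tau(y)=b.$$

**Proof:** Fix $y$ with $\tau(y)=b$ and draw $c$ from $\mu_y$. Then $X=L_c(y)-b$ is a sum of independent centred variables $X_i$ with $|X_i|\le2$. Its variance $s^2$ is at most $n$. We claim that

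$$\Pr[|X|\le20]\ge\frac1{2\sqrt n}. \tag{6}$$

If $s<10$, Chebyshev's inequality gives probability at least $3/4$.

Let $s\ge10$. By the Berry–Esseen theorem, the distribution function of $X/s$ differs from the standard normal one by at most $\sum_i\mathbb E|X_i|^3/s^3\le2/s$. (The constant in that theorem is less than $1$; see Shevtsova, 2010.) The normal density exceeds $0.24$ on $[-1,1]$, so

$$\Pr[|X|\le10]\ge0.24\cdot\frac{20}s-\frac4s=\frac{0.8}s.$$

This proves (6).

By (5), each $c$ with $|L_c(y)-b|\le20$ has $\mu_y(c)\le2^{-n}e^{b/4+5}$. Therefore a *uniformly* random $c$ satisfies $L_c(y)\ge b-20$ with probability at least $e^{-b/4-5}/(2\sqrt n)$.

Divide the cube into $(2n)^n$ cells of side $1/n$. In each cell that meets the level set $\{\tau=b\}$, choose one point of that set. Now draw $\lceil4n^2e^{b/4+5}\rceil$ independent uniform vectors. For a chosen point $y$, the probability that none of them satisfies $L_c(y)\ge b-20$ is at most

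$$\exp(-2n^{3/2})<(2n)^{-n}.$$

So some outcome serves all the chosen points. Finally, $|\partial_iL_c|\le5/4$ for every $i$, and hence $L_c$ varies by less than $2$ within a cell. □

**Proof of Theorem 1:** Put $r=\lceil n/(3600D)\rceil$. We may assume $r\ge2$, since otherwise the statement is empty. For $j=1,\dots,r$ let $b_j=(j-1)B$ and $a_j=b_j-22$. Choose independent uniform vectors $z_1,\dots,z_r\in\{-1,1\}^n$, and set

$$C_j=\{z_j\circ c: c\in C(b_j)\},$$

where $\circ$ denotes the coordinatewise product.

As $\kappa$ and $\lambda$ are even, $L_{z\circ c}(y)=L_c(z\circ y)$ and $\tau(z\circ y)=\tau(y)$. Thus Lemma 3 gives the covering condition for every choice of the $z_j$. By Lemma 1 and Property 1, the relay function is nonnegative, ε-convex, and positive at the starting point.

We turn to the hiding condition. By (5), $e^{L_c(y)/4}$ has mean $1$ when $c$ is uniform, and each $z_j\circ c$ is uniform. Markov's inequality and the union bound give, for every fixed $y$,

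$$\Pr[h_j(y)\ge D]\le5n^2e^{b_j/4+5}\,e^{-(D+b_j-22)/4}\le n^2e^{13-D/4}=\frac1{n^3N}.$$

A point with at least $n/2$ coordinates equal to $\pm1$ has $\tau(y)\ge n/18>(r-1)B$. Since $t\le r-2$ and $r\le n$, Lemma 2 bounds the probability of success by $r^2N/(n^3N)\le1/n$. □

**Corollary 1.** *With polynomially many evaluations per round, the worst-case number of rounds needed to round a nonnegative ε-convex function given by an oracle is $\Theta(|E|/\log|E|)$. This holds for deterministic and for bounded-error randomized algorithms, and for every ratio in $(0,1]$, even one depending on $|E|$.*

**Remark 2.** The theorem transfers to the assignment constraints $x_{i0}+x_{i1}=1$, $i=1,\dots,n$, by letting $F$ depend only on the variables $x_{i1}$.

It also transfers to a single knapsack constraint with costs $c_i=8^i$. The procedure in Section 5 of Ageev and Sviridenko (2004) changes two variables at a time and preserves the total cost. For these costs its directions are multiples of nearly axial ones. By Lemma 1 it therefore reaches a point with at most one fractional coordinate without decreasing $F$. Finding such a point is a success in the sense of Theorem 1.

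**Remark 3.** Theorem 1 cannot be proved with nonnegative multilinear functions. For such an $F$, evaluations on $\{0,1/2,1\}^n$ give the subcube probabilities of the distribution proportional to $F$ on the vertices. A sample $v$ from it satisfies $F(v)\le\gamma F(\check x)$ with probability at most $\gamma$. So the samplers cited above round within a constant factor in polynomially fewer than $n$ rounds.

## 4. Rounding of explicitly given functions

The functions of Section 3 involve maxima over exponentially large codes. In this section every code has two elements. We take

$$\lambda=0,\qquad\kappa(u)=u^2/2,\qquad a_j=0,\qquad C_j=\{z_j,-z_j\},\qquad K=n+\lceil D\rceil+1. \tag{7}$$

Then $h_j(y)=|\langle z_j,y\rangle|$, so the covering condition holds for any vectors $z_j$.

Suppose that $D$ is rational and that $D,r\le n$. Then (2) and (3) involve only rational arithmetic, comparisons, and powers with exponents $O(n)$. Given $D$ and the $z_j$, the value of $F$ at a rational point can therefore be computed exactly in NC, that is, in polylogarithmic time with polynomially many processors.

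**Theorem 2.** *Let $n\ge2$, $N\ge1$ and $D=\lceil\sqrt{2n\ln(2n^3N)}\,\rceil$. For $t\le n/(800D)-2$, the conclusion of Theorem 1 holds with functions that have descriptions of polynomial length and can be evaluated from them in polynomial time.*

**Proof:** Put $r=\lceil n/(800D)\rceil$. As before we may assume $r\ge2$, so that $D\le n$. Use (7) with independent uniform $z_j$. By Hoeffding's inequality, the hiding condition holds with

$$\delta=2e^{-D^2/(2n)}\le\frac1{n^3N}.$$

A point with at least $n/2$ coordinates equal to $\pm1$ has $\tau(y)\ge n/4>(r-1)B$. Now apply Lemmas 1 and 2. □

An algorithm that can read the description of $F$ escapes Theorem 2, since it sees $z_r$. To handle such algorithms we let $z_j$ encode the first $j$ steps of a computation.

An instance $\Gamma$ of CIRCUIT VALUE is a list of $k\ge2$ Boolean gates. Each gate is a constant or a function of at most two earlier gates, and one must find the value of the last gate. This problem is P-complete (Ladner, 1975).

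**Theorem 3.** *To each instance $\Gamma$ of* CIRCUIT VALUE *one can assign a nonnegative ε-convex function $F_\Gamma$ of polynomially many variables, with $F_\Gamma(\check x)>0$, so that:*

1. *the map $(\Gamma,x)\mapsto F_\Gamma(x)$, for rational $x$, is computable in NC;*
2. *the value of $\Gamma$ is computable in NC from $\Gamma$ and any integral $x$ with $F_\Gamma(x)>0$.*

PIPAGE rounds these functions in polynomial time. Thus rounding them, without loss or within any positive factor, is P-complete under NC reductions.

The difficulty lies in the first assertion: $F_\Gamma$ depends on the whole computation, but must be evaluated without performing it. By Property 2, stage $j\ge2$ matters at $y$ only if $y$ is correlated with $z_{j-1}$ or $z_j$. In that case we can decode the necessary part of the computation from $y$ itself.

We use a Reed–Solomon code concatenated with a Hadamard code, as in Sudan et al. (2001), and the decoding method of Sudan (1997). The proof is included to check that the decoding runs in parallel.

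**Lemma 4.** *Let $\eta=1/(400k)$. There is an NC-computable encoding $z:\{0,1\}^k\to\{-1,1\}^n$, with $400k\le n\le k^{O(1)}$, that has the following property. Given a rational $y\in[-1,1]^n$, one can compute in NC a list containing every $s$ with $|\langle z(s),y\rangle|\ge\eta n$.*

**Proof:** Let $q$ be the least prime exceeding $16k^2/\eta^4$. Put $u=\lceil\log_2q\rceil$ and $n=q2^u$. Index the coordinates by pairs $(a,w)\in\mathbb F_q\times\{0,1\}^u$, and write $[b]\in\{0,1\}^u$ for the binary expansion of $b\in\mathbb F_q$. Define

$$P_s(X)=\sum_{i=1}^ks_iX^{i-1},\qquad z(s)_{a,w}=(-1)^{w\cdot[P_s(a)]}.$$

Given $y$, compute

$$\hat y(a,b)=2^{-u}\sum_wy_{a,w}(-1)^{w\cdot[b]},\qquad T=\{(a,b)\in\mathbb F_q^2:|\hat y(a,b)|\ge\eta/2\}.$$

By Parseval's identity, $\sum_b\hat y(a,b)^2\le1$ for each $a$, so $|T|\le4q/\eta^2$. Put $\ell=\lfloor2\sqrt q/\eta\rfloor$. Then

$$(\ell+1)^2>|T|\qquad\text{and}\qquad\ell k<\eta q/2. \tag{8}$$

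By the first inequality, some nonzero $Q\in\mathbb F_q[X,Y]$, of degree at most $\ell$ in each variable, vanishes on $T$. Finding it means solving a homogeneous linear system, which can be done in NC (Borodin et al., 1982; Mulmuley, 1987).

Suppose that $|\langle z(s),y\rangle|\ge\eta n$. The number $\langle z(s),y\rangle/n$ is the average over $a$ of $\hat y(a,P_s(a))\in[-1,1]$. Hence $(a,P_s(a))\in T$ for at least $\eta q/2$ values of $a$. The polynomial $Q(X,P_s(X))$ has degree at most $\ell k$, so by (8) it is zero.

Let $\mu$ be the multiplicity of the factor $Y-P_s(X)$ in $Q$, and put $R=\partial_Y^{\mu-1}Q$. We have $R(X,P_s(X))=0$. Since $1\le\mu\le\ell<q$, the polynomial $(\partial_YR)(X,P_s(X))$ is nonzero. Its degree is less than $q$, so it does not vanish at some $a\in\mathbb F_q$.

Start from the constant $b=P_s(a)$ and apply Newton's iteration

$$P\leftarrow P-\frac{R(X,P)}{(\partial_YR)(X,P)}\pmod{(X-a)^k}.$$

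Each iteration doubles the order to which $P$ agrees with $P_s$ at $a$. So $\lceil\log_2k\rceil$ iterations recover $P_s$, and each of them is in NC.

Run this procedure in parallel for all triples $(\mu,a,b)$, discarding those for which a denominator is not invertible. List the resulting polynomials whose coefficients lie in $\{0,1\}$. □

**Proof of Theorem 3:** Let $v_1,\dots,v_k$ be the values of the gates, and put

$$s^j=(v_1,\dots,v_j,0,\dots,0)\in\{0,1\}^k.$$

Let $F_\Gamma$ be the relay function given by (7) with $r=k$, $D=\eta n$ and $z_j=z(s^j)$. By Lemma 1 and Property 1, it is nonnegative, ε-convex, and positive at $\check x$.

Two facts about the strings $s^j$ are needed. First, one can test in NC whether a given string equals $s^j$: check each of the first $j$ entries against the entries feeding its gate, and check that the other entries are zero. Second, $s^1$ is immediately computable from $\Gamma$, and $s^{j-1}$ and $s^{j+1}$ are immediately computable from $\Gamma$ and $s^j$.

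Given $y$, compute the list of Lemma 4 and find the set $J$ of all $j$ for which $s^j$ is on the list. This set contains every $j$ with $h_j(y)\ge D$.

If $j=1$, $j\in J$ or $j-1\in J$, then we can obtain the vectors occurring in $g_j$ and compute $g_j(y)$. For every other $j$, Property 2 gives $g_j(y)<0$, so this term does not affect (3). The first assertion follows.

At a vertex $y$ we have $\tau(y)=n/2=kB>(r-1)B$. If $f(y)>0$, then $J$ contains $k-1$ or $k$ by Property 3. Either string yields $v_k$, which proves the second assertion. □

## 5. Maximum coverage with assignment constraints

Relay functions are not coverage functions. For deterministic rounding without loss, however, coverage functions are already hard. Consider the problem in Remark 2 of Ageev and Sviridenko (2004), with parts of size two:

$$F(x)=\sum_jw_j\Big(1-\prod_{e\in S_j}(1-x_e)\Big),\qquad x_{i0}+x_{i1}=1,\quad i=1,\dots,n. \tag{9}$$

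The weights $w_j$ are nonnegative and unknown, and $F$ is given by an oracle. The number of sets $S_j$ is unrestricted. All coordinates of $\check x$ equal $1/2$.

Assadi et al. (2021) show that a deterministic $t$-round algorithm that finds a positive coordinate of a nonzero vector in $\mathbb R_{\ge0}^M$ must make at least $M^{1/t}-1$ linear queries in some round. The next proposition is essentially their theorem with $M=2^n$. We give a short proof using the theorem of Tverberg (1966): any $M$ points of $\mathbb R^N$ can be partitioned into $\lceil M/(N+1)\rceil$ classes whose convex hulls share a point.

**Proposition 2.** *Suppose that a deterministic $(t,N)$-algorithm finds, for every objective (9), an integral feasible $\bar x$ with $F(\bar x)\ge F(\check x)$. Then $(N+1)^t\ge2^n$.*

**Proof:** Identify $v\in\{0,1\}^n$ with the solution that chooses the elements $(i,v_i)$. The set $S_v=\{(i,1-v_i):1\le i\le n\}$ is covered by every integral solution except $v$.

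For a probability vector $\nu$ on $\{0,1\}^n$, give $S_v$ the weight $1-\nu_v$, and let $F_\nu$ be the resulting objective. It is affine in $\nu$, and

$$F_\nu(v)=2^n-2+\nu_v,\qquad F_\nu(\check x)=2^n-2+2^{-n}.$$

So the algorithm must output a point in the support of $\nu$.

We maintain a collection of probability vectors with disjoint supports, all consistent with the answers given so far. Initially it consists of the $2^n$ point masses. In each round, map every member to its vector of answers in $\mathbb R^N$ and apply Tverberg's theorem. Answer with the common point, and replace each class by a convex combination of its members that gives this answer. The supports stay disjoint, and the earlier answers are preserved.

If $(N+1)^t<2^n$, at least two members survive all the rounds. The output lies outside the support of one of them. □

**Remark 4.** Three questions remain open.

1. For objectives computable in polynomial time, there is a gap between Theorem 2 and Proposition 1.
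2. The loss forced in Proposition 2 is exponentially small, and we have no corresponding bound for randomized rounding of coverage objectives without loss.
3. Our bounds do not cover a single cardinality constraint, whose exchange directions are not nearly axial.
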